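# Rapid Gibbs Mixing without Decomposability for Sparse, Well-Conditioned Gaussian Graphical Models with Strong Edges

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bayesian covariance selection under discrete mixture priors is often abandoned in high dimensions, because the sampler must explore exponentially many graphs. We prove a rapid mixing theorem for such a sampler on the space of all graphs. The prior combines a point mass with a truncated Laplace slab, with hyperparameters tuned to the sample size. The sampler updates one entry of the precision matrix at a time. Suppose the true precision matrix has bounded degree, eigenvalues bounded above and below, edges bounded away from zero, and an inverse Fisher information on its support that is bounded in maximum norm. With $p$ variables and $n\gtrsim\log p$ observations, the chain started at the empty graph then reaches the joint posterior of graph and precision matrix in $O(p^2\log(np))$ updates, with high probability over the data. This order cannot be improved when $n$ is at most polynomial in $p$ and there are at least $p^c$ edges for a fixed $c>0$. Randomized starts on arbitrary graphs cost at most a further factor $p$. Neither decomposability nor irrepresentability is assumed. The proof establishes an entropy inequality by transporting mass between models of different dimensions.

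## 1. INTRODUCTION

Genomic and imaging studies often measure more variables than they have subjects, and seek the network of direct dependencies among them. For Gaussian data this network is the pattern of non-zero entries in the precision matrix $\Omega$, and estimating it is known as covariance selection (Dempster, 1972). The classical Bayesian formulation is the discrete mixture

$$x_l\sim N(0,\Omega^{-1}),\quad l=1,\ldots,n,\qquad \Omega\sim\pi(\Omega\mid G),\qquad G\sim\pi(G), \tag{1}$$

in which $\Omega$ has exact zeros off the graph $G$. Common choices include the hyper inverse Wishart and $G$-Wishart priors (Dawid and Lauritzen, 1993; Roverato, 2002) and entrywise priors with point masses (Wong, Carter and Kohn, 2003; Banerjee and Ghosal, 2015).

The main objection to (1) is computational. Kundu, Baladandayuthapani and Mallick (2013) point to the $2^{p(p-1)/2}$ candidate graphs and the intractable marginal likelihoods of non-decomposable models. In their simulations, a reversible jump sampler gives very different answers from empty and complete starting graphs. They therefore fit a continuous prior and select edges afterwards, with a consistency analysis for fixed $p$. Their objection raises a basic question. Can a local sampler for (1), run over all graphs, be proved to converge quickly when $p\gg n$?

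Results of this kind exist for other models. Yang, Wainwright and Jordan (2016) proved polynomial mixing for variable selection under a minimum signal condition and a cap on model size. Zhou and Chang (2023) treated equivalence classes of directed acyclic graphs. Both analyses use closed-form model scores. Atchadé (2021) and Kumar et al. (2025, 2026) give further guarantees for spike and slab regression. For non-decomposable graphs, even the construction of valid $G$-Wishart samplers remains difficult (Gehrmann and Tjelmeland, 2026), and we know of no published mixing bound for a posterior of the form (1) with $p\gg n$. One obstacle is that the true model itself has many more parameters than there are observations.

We obtain such a bound for the entrywise Gibbs sampler. Our starting point is the method of Ascolani, Lavenant and Zanella (2024). For smooth, strongly log-concave targets, they bound the entropy removed by a Gibbs update by moving one coordinate part of the way along a triangular transport map. Our target has atoms, is not log-concave, and has a potential that is neither smooth nor strongly convex. We add births, deaths and shifts to the transport, at rates that give every coordinate the same expected relative displacement. A reverse transport inequality then pays for these extra moves.

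The resulting guarantee has four features: (1) the chain ranges over all graphs, with no cap on size or degree; (2) no marginal likelihood or graph-specific normalizing constant is computed; (3) for fixed model constants, order $\log p$ observations suffice; and (4) the chain then needs only $O(\log(np))$ visits per pair of variables from a sparse start. As in Yang et al. (2016), we assume that the true signals are strong enough to be detected. We also require bounded eigenvalues and a slab that narrows as $n$ grows, and the sample size depends on a maximum-norm constant of the true model.

Section 2 describes the prior and the sampler. Section 3 states the results, and Section 4 discusses their scope. Proofs are collected in the Appendix.

## 2. DISCRETE MIXTURE PRIORS FOR PRECISION MATRICES

### 2.1. The prior

For symmetric matrices, write $\langle A,A'\rangle=\operatorname{tr}(AA')$. Let $\|A\|$ and $\|A\|_F$ be the operator and Frobenius norms, and put $\|A\|_1=\sum_{i,j}|A_{ij}|$ and $\|A\|_\infty=\max_{i,j}|A_{ij}|$. We take $p\ge2$.

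A *coordinate* $k$ is a pair $\{i,j\}$ or a diagonal position $i$. Its basis matrix $B_k$ is $e_ie_j^T+e_je_i^T$ or $e_ie_i^T$, respectively. For a set $J$ of coordinates, $A_J$ is $A$ with all other entries set to zero. The edge set of $\Omega$ is $G(\Omega)$. Let $m_k$ be Lebesgue measure, plus a unit atom at zero when $k$ is a pair, and let $m=\bigotimes_k m_k$.

Given $M\ge1$ and $\varepsilon,\lambda>0$, the prior has $m$-density proportional to

$$\exp\Big\{-n\lambda^2|G(\Omega)|-\frac{n\varepsilon}{2}\|\Omega\|_1\Big\}\quad\text{on}\quad\Big\{\Omega\succ0:\ \max_{i\ne j}|\omega_{ij}|\le2M\Big\}.$$

This is the Bayesian graphical lasso prior of Wang (2012) with point masses at zero, as in Banerjee and Ghosal (2015), and with a truncated slab. With $S=n^{-1}\sum_lx_lx_l^T$, the posterior density on the same set is $\pi=e^{-H}/Z$, where

$$H(\Omega)=n\lambda^2|G(\Omega)|+\frac n2V(\Omega),\qquad V(\Omega)=\langle S,\Omega\rangle-\log\det\Omega+\varepsilon\|\Omega\|_1. \tag{2}$$

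### 2.2. Posterior computation

One update of the sampler consists of two steps.

*Step 1:* With probability $1/2$ choose a uniformly random diagonal position. Otherwise choose a uniformly random pair.

*Step 2:* Redraw that entry from its full conditional under $\pi$.

Call this kernel $P$. The determinant formula for a perturbation of rank one or two gives the conditionals.

**Lemma 1:** Let $\Omega^{-1}=(\sigma_{ij})$. Given all entries except $\omega_{ii}$, we have $n(S_{ii}+\varepsilon)/\sigma_{ii}\sim\chi^2_{n+2}$. The new value $x=\omega_{ij}+z$ of an off-diagonal entry has $m_k$-density on $[-2M,2M]$ proportional to

$$\big\{(1+z\sigma_{ij})^2-z^2\sigma_{ii}\sigma_{jj}\big\}_+^{n/2}\exp\big\{-nS_{ij}x-n\varepsilon|x|-n\lambda^2 1(x\ne0)\big\}.$$

An update therefore needs one univariate draw, which we assume is exact, and $O(p^2)$ operations to maintain $\Omega^{-1}$.

To start at a graph $G$, draw the diagonal entries uniformly from $[1,2]$ and the entries in $G$ uniformly from $[-1/(2p),1/(2p)]$, independently. Call this law $\mu_G$. It does not use the data. More generally, call a law $\mu$ *$w$-feasible* if $1\le w\le np$ and $d\mu/d\pi\le e^{wnp}$.

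## 3. MIXING AND CONSISTENCY

### 3.1. Assumptions

Let $\Omega_0=\Sigma_0^{-1}$ have edge set $E_0$, and let $\bar E$ consist of $E_0$ and the diagonal positions. Below, $C_0$ is a sufficiently large constant depending only on $M$.

**(A1)** The eigenvalues of $\Omega_0$ lie in $[1/M,M]$. Each row has at most $d$ non-zero entries, and $|\omega_{0,ij}|\ge\theta$ on $E_0$ for some $\theta\in(0,1]$.

**(A2)** For some $K\ge1$, every symmetric $\Delta$ supported on $\bar E$ satisfies $\|\Delta\|_\infty\le K\|(\Sigma_0\Delta\Sigma_0)_{\bar E}\|_\infty$.

**(A3)** $n\varepsilon^2\ge C_0\log(np)$ and $C_0d^2K^2\varepsilon\le\lambda\le\theta/(C_0d)$.

**(A4)** $\|S-\Sigma_0\|_\infty\le\varepsilon/2$.

Hyperparameters satisfying (A3) exist once $n\ge C_0^5d^6K^4\theta^{-2}\log(np)$. The data enter only through (A4). For independent $N(0,\Sigma_0)$ observations, (A1), (A3) and Bernstein's inequality show that (A4) holds with probability at least $1-1/(np)$.

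**Remark 1:** Assumption (A2) always holds for some $K$, which is essentially the constant $\kappa_\Gamma$ of Ravikumar et al. (2011). Their irrepresentability condition is not needed. A block diagonal matrix made of copies of one model has the same $K$ as a single block. Thus our results include models on which the graphical lasso fails (Meinshausen, 2008).

Every bounded-degree graph is also covered by some model. If $A$ is an adjacency matrix with degrees below $d$ and $\Omega_0=I+A/(4d)$, then the absolute row sums of $\Sigma_0-I$ are at most $1/3$. Hence $K=9/2$ suffices.

### 3.2. Selection consistency and an entropy inequality

Let $D_k(\mu\|\pi)$ be the $\mu$-average of the Kullback–Leibler divergence between the full conditionals of coordinate $k$ under $\mu$ and $\pi$. Put

$$D(\mu)=\sum_{k\text{ pair}}D_k(\mu\|\pi)+p\sum_{k\text{ diagonal}}D_k(\mu\|\pi).$$

From now on, $C$ and $c$ denote positive constants depending only on $M$.

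**Theorem 1:** Under (A1)–(A4), we have $\pi\{G(\Omega)=E_0\}\ge1-(np)^{-2}$. Moreover, every $w$-feasible law $\mu$ satisfies

$$\mathrm{KL}(\mu\|\pi)\le\frac{Cw\lambda}{\varepsilon^2}\,D(\mu)+(np)^{-2}.$$

### 3.3. Mixing time

**Theorem 2:** Assume (A1)–(A4), and let $\mu$ be $w$-feasible. Then

$$\|\mu P^T-\pi\|_{TV}\le\frac1{np}\qquad\text{for all}\qquad T\ge\frac{Cw\lambda}{\varepsilon^2}\,p^2\log(np).$$

For every graph $G$, the law $\mu_G$ is $w$-feasible with $w=C(1+\lambda^2|G|/p)$.

**Corollary 1:** Fix $M,d,K,\theta$, and take $\lambda=\theta/(C_0d)$ and $\varepsilon=\lambda/(C_0d^2K^2)$. There is a constant $C'$, depending only on $M,d,K,\theta$, with the following property. Suppose (A1) and (A2) hold and we observe $n\ge C'\log p$ independent $N(0,\Sigma_0)$ vectors. Then, with probability at least $1-1/(np)$:

(a) From $\mu_G$ with $|G|\le p$, the chain is within $1/(np)$ of $\pi$ in total variation after $C'p^2\log(np)$ updates. From any $\mu_G$, $C'p^3\log(np)$ updates suffice.

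(b) If $E_0\ne\emptyset$ and $T\le\frac14p(p-1)\log|E_0|$, then $\|\mu_\emptyset P^T-\pi\|_{TV}\ge1-|E_0|^{-1/2}-(np)^{-2}$.

In this setting the mixing time from the empty graph is therefore of exact order $p^2\log p$ when $\log n=O(\log p)$ and $\log|E_0|\asymp\log p$.

**Remark 2:** The smallest hyperparameters allowed by (A3) give a slab rate of order $\sqrt{n\log(np)}$, the scale familiar from Castillo, Schmidt-Hieber and van der Vaart (2015). Edges may then be as weak as a constant times $d^3K^2\sqrt{\log(np)/n}$. Theorem 2 gives $O\big(d^2K^2p^2\sqrt{n\log(np)}\big)$ updates from the empty graph.

**Remark 3:** Any $\pi$-invariant kernel preserves feasibility and cannot increase the divergence from $\pi$. Theorem 2 therefore still holds if such kernels, for example block updates, are inserted between the $T$ entrywise updates.

## 4. DISCUSSION

The size of the graph space and the lack of closed-form marginal likelihoods do not by themselves prevent fast mixing. In the setting of Corollary 1, a local sampler finds the graph and equilibrates all its continuous parameters after logarithmically many visits to each pair.

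The theorems concern a posterior that concentrates on one graph, and do not cover edges near the detection threshold. The proof uses the Laplace slab to shrink large false entries. It does not apply to diffuse slabs or to the hyper inverse Wishart sampler tested by Kundu et al. (2013). We have not optimized the powers of $d$ and $K$ or the cost of dense starts.

## APPENDIX

Assume (A1)–(A4) throughout. The constant $C_0$ is chosen after all other constants. Put

$$\Lambda=n\lambda^2,\qquad r=dK\varepsilon,\qquad\eta=(np)^{-40},\qquad\rho=\log(1/\eta).$$

By (A3), each of $\rho/(n\varepsilon^2)$, $r^2/(\varepsilon\lambda)$ and $d\lambda/\theta$ is at most $40/C_0$. Also $n^{-1/2}\le\varepsilon\le r\le\lambda/C_0$. We write $\delta$ for any non-negative error bounded by $C(np)^{-10}$.

Call $X\succ0$ *tame* if $\max_i(X^{-1})_{ii}\le8M$. For $X,Y\succ0$, define

$$g_k(X,Y)=\|B_k\|_1\big\{(S-X^{-1})_k(Y_k-X_k)+\varepsilon(|Y_k|-|X_k|)\big\},$$

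$$R(X,Y)=\operatorname{tr}(Y^{-1}X)-\log\det(Y^{-1}X)-p\ \ge0.$$

Then

$$V(X)-V(Y)=\sum_kg_k(Y,X)+R(X,Y). \tag{3}$$

**Lemma 2:** (i) If $X$ is tame and $|z|\le1/(32M)$, then $X+zB_k\succ0$ and

$$V(X+zB_k)-V(X)\le\|B_k\|_1\big\{z(S-X^{-1})_k+\varepsilon(|X_k+z|-|X_k|)\big\}+256M^2z^2. \tag{4}$$

If also $z=s(Y_k-X_k)+\zeta$ with $s\in[0,1]$ and $|\zeta|\le1$, then

$$V(X+zB_k)-V(X)\le s\,g_k(X,Y)+Cs^2(Y_k-X_k)^2+C|\zeta|. \tag{5}$$

(ii) If $\|Y\|\le2M$ and $A$ is symmetric with $\|A\|\le1/(4M)$, then

$$\langle A,X-Y\rangle\le R(X,Y)+4M^2\|A\|_F^2. \tag{6}$$

**Proof:** We use $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Tameness gives $\|X^{-1/2}B_kX^{-1/2}\|_F\le16M$, which proves (4). Convexity of the absolute value and $\|S-X^{-1}\|_\infty\le C$ then give (5).

For (ii), let $\tilde A=Y^{1/2}AY^{1/2}$. The minimum over $X$ of $R(X,Y)-\langle A,X-Y\rangle$ equals $\log\det(I-\tilde A)+\operatorname{tr}\tilde A$, which is at least $-\|\tilde A\|_F^2$. ∎

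**Lemma 3:** We have $|\log Z|\le Cnp$. For some $C_1\ge1$ depending only on $M$, every $w$-feasible $\mu$ satisfies

$$\mu(\operatorname{tr}\Omega>C_1wp)\le\eta,\qquad np\,\mu(\Omega\text{ not tame})\le8D(\mu)+8p^2\eta. \tag{7}$$

**Proof:** By (A4),

$$V(\Omega)\ge\langle\Sigma_0,\Omega\rangle-\log\det\Omega\ge\operatorname{tr}\Omega/(2M)-Cp.$$

Hence

$$\int e^{-H+n\operatorname{tr}\Omega/(8M)}\,dm\le e^{Cnp}(1+4Me^{-\Lambda})^{p^2}(8M/n)^p\le e^{Cnp}.$$

Now consider the matrices supported on $\bar E$ with $\|\Omega-\Omega_0\|_\infty\le1/(2Md)$. Their eigenvalues lie in $[1/(2M),2M]$, and they satisfy $H\le Cnp$ because $d\varepsilon\le1$ and $d\lambda^2\le1$. Their volume is at least $(Md)^{-pd}\ge e^{-Cnp}$, since $n\ge d^2$. Thus $|\log Z|\le Cnp$. Markov's inequality gives $\pi(\operatorname{tr}\Omega>x)\le e^{Cnp-nx/(8M)}$, and the first bound in (7) follows.

By Lemma 1, the conditional probability under $\pi$ that $\sigma_{ii}>8M$ is at most $\Pr(\chi_n^2<n/4)\le e^{-n/4}$. Apply the variational inequality for relative entropy to the function $(n/8)1(\sigma_{ii}>8M)$. This gives

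$$D_i(\mu\|\pi)\ge\frac n8\,\mu(\sigma_{ii}>8M)-e^{-n/8}.$$

Sum over $i$ and use $e^{-n/8}\le\eta$. ∎

Let $\nu=\pi(\cdot\mid G(\Omega)=E_0)$. The fixed point step in the next proof follows Ravikumar et al. (2011).

**Lemma 4:** With $\nu$-probability at least $1-\eta$, a draw $Y$ satisfies

$$\|Y-\Omega_0\|_\infty\le6K\varepsilon,\qquad\|(Y^{-1}-\Sigma_0)_{\bar E}\|_\infty\le3\varepsilon. \tag{8}$$

**Proof:** The diagonal conditionals of $\nu$ are those of $\pi$, so $Y$ is tame except with probability $pe^{-n/4}$. Put $v=S-Y^{-1}$ and $z=\varepsilon/(512M^2)$.

Fix $k\in\bar E$ and $\sigma=\pm1$. Consider the event that $Y$ is tame, $\sigma v_k>2\varepsilon$, and $Y-\sigma zB_k$ obeys the off-diagonal bound $2M$. By (4), this translation lowers $V$ by at least $z\varepsilon/2$ on the event. Translation preserves Lebesgue measure, so the event has probability at most $e^{-nz\varepsilon/4}$.

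By a union bound, with probability at least $1-\eta$ each $k\in\bar E$ falls in one of two cases:

- $|v_k|\le2\varepsilon$;
- $k$ is a pair, $|v_k|>2\varepsilon$, and $\operatorname{sgn}(v_k)Y_k<-2M+z$.

Define $W$, supported on $\bar E$, by $W_k=(Y^{-1}-\Sigma_0)_k$ in the first case and $W_k=(S-\Sigma_0)_k$ in the second. Then $\|W\|_\infty\le3\varepsilon$.

Let $\Delta$ be supported on $\bar E$ with $\|\Delta\|_\infty\le6K\varepsilon$. Then $\|\Delta\|\le6r$, and

$$(\Omega_0+\Delta)^{-1}=\Sigma_0-\Sigma_0\Delta\Sigma_0+N(\Delta),\qquad\|N(\Delta)\|\le Cr^2\le3\varepsilon.$$

Write $\Gamma\Delta=(\Sigma_0\Delta\Sigma_0)_{\bar E}$. By (A2), the continuous map $\Delta\mapsto\Gamma^{-1}(N(\Delta)_{\bar E}-W)$ sends this box into itself. Brouwer's theorem gives $Y^*\succ0$, supported on $\bar E$, with

$$\|Y^*-\Omega_0\|_\infty\le6K\varepsilon,\qquad (Y^{*-1}-\Sigma_0)_{\bar E}=W.$$

Since $|Y_k^*|\le2M-z$,

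$$\langle Y^{*-1}-Y^{-1},Y-Y^*\rangle=2\sum_{\text{second case}}v_k(Y_k-Y_k^*)\le0.$$

Strict convexity of $-\log\det$ forces $Y=Y^*$, which proves (8). ∎

**Transport moves.** Order the coordinates, and let $U=(U_k)$ have independent uniform entries. Generate $X\sim\mu$ by $X_k=Q_k(U_k)$, where $Q_k$ is the quantile function of $X_k$ given $X_{<k}$. Let $a_k$ be the $m_k$-density of this conditional law, evaluated at $X_k$. Then $\prod_ka_k=\mu(X)$, and almost everywhere

$$\partial X_k/\partial U_k=1(X_k\ne0)/a_k.$$

A *move* for coordinate $k$ is a pair $(z,j)$ of functions of $U_{\le k}$, with $j\ge0$, such that for fixed $U_{<k}$

$$\int_0^1\varphi(z)\,j\,dU_k\le\int\varphi\,dm_k\qquad\text{for all Borel }\varphi\ge0.$$

*Staying*, $(z,j)=(X_k,1/a_k)$, is a move. So is any $z$ non-decreasing in $U_k$, with $j=\partial z/\partial U_k$. The latter uses only the Lebesgue part of $m_k$. Moves are devices of the proof and are not performed by the sampler.

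**Lemma 5:** Take finitely many moves $(z_\beta,j_\beta)$ with positive weights $\alpha_\beta$ summing to at most one. Select $\beta$ as any measurable function of $U$ and of independent randomness. Let $X'$ be $X$ with $X_k$ replaced by $z_\beta$. For any probability density $\pi'$ with $\mathrm{KL}(\mu\|\pi')<\infty$,

$$D_k(\mu\|\pi')\ge\mathbb E\Big[\log\frac{\pi'(X')}{\pi'(X)}+\log(\alpha_\beta a_kj_\beta)\Big].$$

**Proof:** Condition on the extra randomness. We may construct $U$ from $X$ and independent uniforms $\xi_l$ by setting

$$U_l=F_l(X_l-)+\xi_l\{F_l(X_l)-F_l(X_l-)\},$$

where $F_l$ is the distribution function of $X_l$ given $X_{<l}$.

Now condition on $(X_{-k},\xi_{-k})$. Then $U_{<k}$ is fixed, and all of $U$ is a function of $U_k$. Let $f$ and $f'$ be the full conditional densities of coordinate $k$ under $\mu$ and $\pi'$. The conditional density of $U_k$ is $f(X_k)/a_k$. Hence the variable

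$$L=f'(z_\beta)\,\alpha_\beta a_kj_\beta/f(X_k)$$

has conditional mean at most $\sum_\beta\alpha_\beta\int f'(z_\beta)j_\beta\,dU_k\le1$. So $\mathbb E\log L\le0$. The bracket in the statement equals $\log\{f(X_k)/f'(X_k)\}+\log L$, and the first term has mean $D_k(\mu\|\pi')$. ∎

**Proof of Theorem 1:**

*Step 1: Coupling.* Generate $X\sim\mu$ and $Y\sim\nu$ from the same $U$. Let $b_k$ be the analogue of $a_k$ for $\nu$, so that $b_k=1$ off $\bar E$. Put $h_k=\log(a_k/b_k)$. These variables are integrable, since both laws have bounded densities and finite means. Define

$$\ell=H(X)-H(Y)+\sum_kh_k=\log\frac{d\mu}{d\pi}(X)+\log\pi\{G(\Omega)=E_0\}\le wnp. \tag{9}$$

Let $\mathcal A$ be the event that (8) holds, $\operatorname{tr}X\le C_1wp$, $a_k\ge\eta$ for all pairs $k$, and $b_k\ge\eta$ for all $k$. A conditional density is below $\eta$ at a draw lying in $[-2M,2M]$ with probability at most $(4M+1)\eta$. With Lemmas 3 and 4, this gives $\Pr(\mathcal A^c)\le Cp^2\eta$.

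Write $\Delta=Y-X$ and $R=R(X,Y)$. Let $F^+=G(X)\setminus E_0$ be the false edges and $F^-=E_0\setminus G(X)$ the missing edges. On $\mathcal A$, the eigenvalues of $Y$ lie in $[1/(2M),3M/2]$, and $|Y_k|\ge\theta/2$ on $E_0$.

Let $J=\{k\in\bar E:|X_k|\le2M\}$ and $J'=\bar E\setminus J$. The set $J'$ contains only diagonal positions, and $\Delta_k\le-1/2$ there. Apply (6) with $A=-(c/d)\Delta_J$, and then with $A=cI_{J'}$, for small $c$. On $\mathcal A$ we obtain

$$\sum_{k\in J}\Delta_k^2\le CdR,\qquad\sum_{k\in J'}|\Delta_k|\le CR,\qquad d\Lambda|F^-|\le CC_0^{-2}\,nR. \tag{10}$$

The third bound follows from the first, because $F^-\subset J$ and $d\lambda\le\theta/C_0$.

*Step 2: A lower bound on $\ell$.* This step adapts the transport argument of Talagrand (1996). Apply Lemma 5 to $Y$, with target $\nu$, so that its left side is zero. Let $s=\sqrt\eta$. For $k\in\bar E$, on $\mathcal A$ select the move

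$$z=(1-s)Y_k+s(X_k+\eta U_k),\qquad j=\frac{1-s}{b_k}+s\Big\{\frac{1(X_k\ne0)}{a_k}+\eta\Big\},$$

with weight $1-\eta$. Off $\mathcal A$ stay, with weight $\eta$.

On $\mathcal A$ the displacement is at most $Cswp$, so the new matrix is in the support of $\nu$ and (5) applies at $Y$. Concavity of the logarithm gives

$$\log(b_kj)\ge-sh_k-2s\rho\,1(k\in F^-).$$

Divide the resulting inequalities by $s$ and sum over $\bar E$. The errors total at most $Cp^2\{ns(wp)^2+n\eta+\rho p^2\eta/s\}\le\delta$. Therefore

$$\mathbb E\,1_{\mathcal A}\sum_{k\in\bar E}\Big\{\frac n2g_k(Y,X)+h_k\Big\}\ge-2\rho\,\mathbb E1_{\mathcal A}|F^-|-\delta. \tag{11}$$

For $k\notin\bar E$ we have $h_k=\log a_k$, which is at least $-\rho$ on $\mathcal A$. Let $q=\Pr(X_k=0\mid X_{<k})$. Then

$$\mathbb E\,1_{\mathcal A}1(X_k=0)h_k\ge\mathbb E\,q\log q\ge-\Pr(X_k\ne0).$$

It follows that

$$\mathbb E\,1_{\mathcal A}\sum_{k\notin\bar E}h_k\ge-(\rho+1)\,\mathbb E1_{\mathcal A}|F^+|-\delta. \tag{12}$$

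Next, form a matrix $A$ from $\Sigma_0-Y^{-1}$ in two stages. First set the entries in $\bar E$ to zero. Then keep only the principal submatrix on the vertices touched by $F^+$. By (8), $\|A\|\le Cr$. Its rank is at most $2|F^+|$, so $\|A\|_F^2\le Cr^2|F^+|$. Using (A4), and then (6) with $-2A$, we get on $\mathcal A$

$$\sum_{k\notin\bar E}g_k(Y,X)\ge\varepsilon\sum_{k\in F^+}|X_k|+\langle A,X-Y\rangle\ge\varepsilon\sum_{k\in F^+}|X_k|-\frac R2-Cr^2|F^+|. \tag{13}$$

By (10), $(\Lambda+2\rho)|F^-|\le nR/8$. Also $\rho+1\le nr^2$. Combining (3) and (11)–(13) gives

$$\mathbb E1_{\mathcal A}\ell\ge\mathbb E1_{\mathcal A}\Psi-\delta, \tag{14}$$

where, for a constant $C_2$ depending only on $M$,

$$\Psi=\frac{nR}8+\sum_{k\in F^+}\psi_k,\qquad\psi_k=\Lambda-C_2nr^2+\frac{n\varepsilon}2|X_k|\ \ge\frac\Lambda2.$$

On $\mathcal A$ we have $\Psi\ge1$ whenever $G(X)\ne E_0$. Taking $\mu=\pi$ makes $\ell\le0$, so (14) gives $\pi\{G(\Omega)\ne E_0\}\le\delta$. This proves the first assertion.

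*Step 3: A lower bound on $D(\mu)$.* Let $\mathcal B=\mathcal A\cap\{X\text{ tame}\}$. Fix a small $c_0$ depending only on $M$, and put $t=c_0\varepsilon/(2M)$. We apply Lemma 5 twice, with target $\pi$.

Call $k\in J$ *regular* if $X_k\ne0$, and set $s_k=t$ for such $k$. For $k\in\bar E$, define

$$(z,j)=\begin{cases}\big(X_k+t\Delta_k,\ (1-t)/a_k+t/b_k\big),&X_k\ne0,\\ (0,\ 1/a_k),&X_k=0.\end{cases}$$

This is a move, because its two parts use the Lebesgue and atomic parts of $m_k$ separately. Give it weight $1-\eta$. Select it if $X_k=0$, or if $\mathcal B$ holds and $k$ is regular. Otherwise stay, with weight $\eta$. For regular $k$, we have $\log(a_kj)\ge th_k$. Staying costs $\rho$, and occurs only off $\mathcal B$ or when $k\in J'$.

The second application concerns three types of *irregular* coordinates on $\mathcal B$.

- **Missing:** $k\in F^-$. Take $s_k=c_0/d$, $z=s_kY_k+\eta U_k$ and $j=s_k/b_k+\eta$.
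- **Small:** $k\in F^+$ with $|X_k|\le c_0\lambda$. Take $s_k=1$, $z=0$ and $j=1$.
- **Large:** $k\in F^+$ with $|X_k|>c_0\lambda$, or $k\in J'$. Take $s_k=c_0\varepsilon/|\Delta_k|$, $z=X_k\pm c_0\varepsilon+\eta U_k$ with the sign of $\Delta_k$, and $j=1(X_k\ne0)/a_k+\eta$.

Counting the two signs separately, these are four moves. In every case $s_k\le1$ and

$$|z-X_k-s_k\Delta_k|\le\eta,\qquad\log(a_kj)\ge s_kh_k-2\rho. \tag{15}$$

For missing coordinates, use $a_kj\ge(a_k/b_k)^{s_k}(a_k\eta)^{1-s_k}$ and $a_k\ge\eta$. For small ones, $\log(a_kj)=h_k$. For large ones, use $a_kj\ge(a_k\eta)^{s_k}$ and $b_k\ge\eta$.

Give each of these moves weight $\eta$, and give staying weight $1-4\eta$. Let $\kappa_k=1$ for pairs and $\kappa_k=C_1wp$ for diagonal positions. On $\mathcal B$, select the move of an irregular coordinate with probability $t/(s_k\kappa_k)$. In all other cases stay. This probability is at most one, by the choice of $t$ and the bound on $\operatorname{tr}X$.

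In both applications, every selected displacement is at most $1/(32M)$ and respects the off-diagonal bound $2M$. So (5) applies. Multiply the second inequality for coordinate $k$ by $\kappa_k$, and add all the inequalities. Their left sides total at most $CwD(\mu)$.

On $\mathcal B$, each regular or irregular coordinate contributes the first-order term $t\{h_k-\frac n2g_k(X,Y)\}$, with the same factor $t$. Each remaining coordinate has $X_k=Y_k=0$, and hence $g_k=0$ and $h_k\le0$. By (3) with $X$ and $Y$ exchanged, $\sum_kg_k(X,Y)\le V(Y)-V(X)$. Each deletion gains $\Lambda$, and each birth loses at most $\Lambda$. Thus

$$CwD(\mu)+\rho|\bar E|\Pr(\mathcal B^c)\ge t\,\mathbb E1_{\mathcal B}(\ell-\Phi)-t\delta, \tag{16}$$

where

$$\Phi=Cn\sum_ks_k\Delta_k^2+\sum_{k\text{ irregular}}\frac{3\rho}{s_k}+\frac{d\Lambda}{c_0}|F^-|+\frac\rho t|J'|+\Lambda\,\#\{k\in F^+\text{ large}\}.$$

The first sum runs over regular and irregular coordinates, and its constant does not depend on $c_0$.

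*Step 4: Comparison of $\Phi$ and $\Psi$.* Choose $c_0$ small and then $C_0$ large, and put $\gamma=c_0\varepsilon/(16\lambda)\le1/2$. We claim that

$$\Phi\le(1-\gamma)\Psi\quad\text{on }\mathcal B. \tag{17}$$

By (10), regular and missing coordinates contribute at most

$$C\big(td+c_0+c_0^{-1}C_0^{-2}\big)nR\le nR/32.$$

For a large coordinate,

$$Cns_k\Delta_k^2+\frac{3\rho}{s_k}=\Big(Cc_0+\frac{3\rho}{c_0n\varepsilon^2}\Big)n\varepsilon|\Delta_k|\le\frac{n\varepsilon|\Delta_k|}{16}.$$

On $J'$ we also have $\rho/t\le n\varepsilon|\Delta_k|/16$. So $J'$ contributes at most $Cn\varepsilon R\le nR/32$. In total, the coordinates in $\bar E$ use at most half of the term $nR/8$ in $\Psi$.

A small false edge contributes at most $Cc_0^2\Lambda+3\rho\le\Lambda/4\le\psi_k/2$.

A large false edge contributes at most $\Lambda+n\varepsilon|X_k|/16$. Since $|X_k|>c_0\lambda$ and $r^2\le\varepsilon\lambda/C_0$, we have

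$$\psi_k\ge\Lambda+n\varepsilon|X_k|/4,\qquad\gamma\Lambda\le n\varepsilon|X_k|/16.$$

Its contribution is therefore at most $(1-\gamma)\psi_k$. This proves (17).

*Step 5: Conclusion.* By (9), (14), (17) and $\Psi\ge0$,

$$\mathbb E1_{\mathcal B}(\ell-\Phi)\ge\gamma\,\mathbb E1_{\mathcal A}\ell-wnp\Pr(X\text{ not tame})-\delta.$$

Insert this in (16), and use (7) and $\rho|\bar E|\le np$. We obtain

$$\mathbb E1_{\mathcal A}\ell\le\frac{Cw}{t\gamma}D(\mu)+\frac\delta\gamma.$$

By (9) and Step 2, $\mathrm{KL}(\mu\|\pi)\le\mathbb E1_{\mathcal A}\ell+\delta$. Finally, $t\gamma\ge c\varepsilon^2/\lambda$ and $1/\gamma\le C\sqrt n$. The second assertion follows. ∎

**Proof of Theorem 2:** By the chain rule, redrawing coordinate $k$ lowers $\mathrm{KL}(\mu\|\pi)$ by exactly $D_k(\mu\|\pi)$. Convexity of relative entropy gives

$$\mathrm{KL}(\mu P\|\pi)\le\mathrm{KL}(\mu\|\pi)-\frac{D(\mu)}{2p^2}.$$

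Every $\mu P^T$ is $w$-feasible, since $P$ preserves $\pi$. Iterating Theorem 1 yields

$$\mathrm{KL}(\mu P^T\|\pi)\le wnp\,\exp\Big(-\frac{c\,\varepsilon^2T}{w\lambda p^2}\Big)+(np)^{-2}.$$

Pinsker's inequality proves the first claim.

The law $\mu_G$ has density $p^{|G|}$. On its support, the eigenvalues lie in $[1/2,5/2]$ and $\|\Omega\|_1\le3p$, so $H\le\Lambda|G|+Cnp$. Lemma 3 and $\log p\le\Lambda$ give

$$\log(d\mu_G/d\pi)\le2\Lambda|G|+Cnp.$$

The resulting $w$ is at most $Cp\le np$. ∎

**Proof of Corollary 1:** For large $C'$, (A3) holds, and (A4) holds with the stated probability. Part (a) then follows from Theorem 2.

For (b), a given pair is selected with probability $x=1/\{p(p-1)\}$ in each update. The number of true edges never selected has mean

$$|E_0|(1-x)^T\ge|E_0|e^{-2xT}\ge|E_0|^{1/2}.$$

The corresponding indicators are pairwise negatively correlated, so the variance is at most the mean. By Chebyshev's inequality, the chain is at the graph $E_0$ with probability at most $|E_0|^{-1/2}$. Comparing with Theorem 1 completes the proof. ∎
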